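# Scale Invariance and the Convergence of TenSOFO: A Short Stationarity Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the convergence theorem for TenSOFO, an alternating direction method of multipliers (ADMM) proposed by Le et al. for blind source separation. We study the outer iteration with a fixed penalty and exactly solved subproblems. In this setting the theorem is false: for every penalty, a factor can diverge geometrically, even on noise-free data fitted with the correct number of sources. We replace the published analysis by one Pythagorean identity. For all data, starting points and positive penalties, it shows that the gradient of the augmented Lagrangian, evaluated in mid-iteration, is square-summable. Convergence of the whole sequence, up to column signs, is recovered in two cases: bounded iterates with a regular accumulation point, and a large penalty with a nondegenerate initial sublevel set.

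*Keywords:* Blind source separation, INDSCAL decomposition, ADMM, scale invariance, convergence analysis.

## 1. Introduction

Let $M$ sensors record an instantaneous mixture of $R$ independent sources,
$$x[t]=A\,s[t],\qquad A\in\mathbb R^{M\times R}.$$
Covariance matrices of $x$ form a tensor $\mathcal R\in\mathbb R^{M\times M\times N_1}$, and quadricovariance matrices form a tensor $\mathcal C\in\mathbb R^{M^2\times M^2\times N_2}$. Le, Abed-Meraim, Ravier, Buttelli and Holobar [1] estimate $A$ from
$$\min\ f(B,K)+g(A,\Sigma)\quad\text{subject to}\quad B=A\odot A,\tag{1}$$
where $f(B,K)=\|\mathcal C-[\![B,B,K]\!]\|^2$ and $g(A,\Sigma)=\|\mathcal R-[\![A,A,\Sigma]\!]\|^2$. Their solver, TenSOFO, comes with the following guarantee.

**Claim** ([1, Theorem 1]). *For bounded data, an outer penalty $\rho>1$ and positive inner penalties, the iterates of Algorithm 1 of [1] tend to a stationary point of the augmented Lagrangian.*

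Our aim is a simpler proof. The Claim turns out to be false, so it cannot be proved at full strength. We give a counterexample, a short proof of the stationarity statement that survives, and conditions that restore the full conclusion.

### 1.1. Related Works

The only argument for the Claim known to us is [1, Appendix A]. It has three gaps. Its Lemma 1 omits the dual step, which increases the Lagrangian. Its Proposition 5 deduces boundedness of the factors from boundedness of the fit. Its Proposition 6 applies the convex analysis of [2] to a nonconvex problem.

General results on nonconvex ADMM, such as [3–5], use a large penalty together with regularity and boundedness conditions. Problem (1) has unbounded sublevel sets, so their usual coercivity assumptions fail. Lin et al. [5] measure stationarity between the two primal updates, and we use the same intermediate state.

Our main ingredients have precedents. Arora, Li and Lyu [6] combine scale invariance with the Pythagorean theorem to analyze gradient descent under batch normalization. Our potential is the Lyapunov function of [2, Appendix A], also used in [1], with the saddle point replaced by the origin. The counterexample is modeled on the Douglas–Rachford spiral for two lines, described by Bauschke et al. [7, Section 5]. The whole-sequence results end with the standard arguments of Moré and Sorensen [8] and of Attouch, Bolte and Svaiter [9].

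### 1.2. Main Contributions

First, we prove that the factors $A,B$ and the multiplier are bounded, and that the Lagrangian gradient in mid-iteration is square-summable (Theorem 1). This holds for every $\rho>0$, provided each subproblem returns a stationary point. The proof consists of two orthogonality relations and a telescoping sum. It needs no descent lemma, Lipschitz constant or saddle point.

Next, for subproblems solved to optimality, we prove convergence of the whole sequence up to column signs. Proposition 1 allows any $\rho>0$ and assumes bounded iterates with a regular accumulation point. Theorem 2 assumes nothing about the iterates, but requires a large $\rho$ and a nondegenerate initial sublevel set.

Finally, we show that some additional hypothesis is necessary. For every $\rho>0$, there are runs in which each subproblem has a minimizer, unique up to signs, and $\Sigma$ diverges (Theorem 3).

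### 1.3. Paper Organization

Section 2 recalls the algorithm. Section 3 states the positive results, Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in Appendices A–D.

## 2. Preliminaries

### 2.1. Notations and Operations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The matrix $A\odot A$ has columns $a_r\otimes a_r$, and $[\![A,A,\Sigma]\!]=\sum_r a_r\circ a_r\circ\sigma_r$. The subscript $l$ counts iterations. When one column index is fixed, a lowercase letter denotes that column of the corresponding matrix.

### 2.2. The TenSOFO Iteration

The augmented Lagrangian of (1), with scaled multiplier $U$, is
$$\mathcal L=f(B,K)+g(A,\Sigma)+\rho\langle U,B-A\odot A\rangle+\tfrac\rho2\|B-A\odot A\|^2 .$$
Put $P_l=A_l\odot A_l$. Starting from any $A_0$ and from $U_0=0$, Algorithm 1 of [1] computes
$$(B_{l+1},K_{l+1})\in\operatorname*{argmin}_{B,K}\ f(B,K)+\tfrac\rho2\|B-P_l+U_l\|^2,\tag{2}$$
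$$(A_{l+1},\Sigma_{l+1})\in\operatorname*{argmin}_{A,\Sigma}\ g(A,\Sigma)+\tfrac\rho2\|B_{l+1}-A\odot A+U_l\|^2,\tag{3}$$
$$U_{l+1}=U_l+B_{l+1}-P_{l+1}.\tag{4}$$
The inner penalties of the Claim belong to loops proposed for solving (2) and (3). As in the proof in [1], we take these subproblems as solved and keep $\rho$ fixed. We do not analyze truncated inner loops, adaptive penalties, or the second algorithm of [1], TCBSS.

The state of the algorithm just after step (2) is
$$Z_l=(B_{l+1},K_{l+1},A_l,\Sigma_l,U_l),\qquad l\ge1 .$$
This sequence converges exactly when the iterates do, and to the same limit. We also set
$$W_l=P_l+U_l,\qquad D_l=B_{l+1}-P_l .$$
By (4), we have $W_{l+1}=B_{l+1}+U_l=W_l+D_l$.

Step (3) cannot determine the signs of the columns of $A$, and these signs affect no other variable. Convergence *up to signs* means convergence for a suitable choice of them.

## 3. Convergence Analysis

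### 3.1. Stationarity

**Theorem 1.** *Let the data, $A_0$ and $\rho>0$ be arbitrary, and let $\alpha$ be the largest column norm of $A_0$. Suppose that steps (2) and (3) always return stationary points of their objectives, for instance minimizers. Then the columns of $A_l$ have norm at most $\alpha$, those of $B_l$ and $U_l$ have norm at most $\alpha^2$, and*
$$\sum_{l\ge1}\|\nabla\mathcal L(Z_l)\|^2\le\rho^2(1+4\alpha^2)\|P_0\|^2.\tag{5}$$
*In particular, every accumulation point of $\{Z_l\}$ is a stationary point of $\mathcal L$. If $\{K_l\}$ and $\{\Sigma_l\}$ are bounded, the distance from $Z_l$ to the set of stationary points tends to zero.*

*Proof.* See Appendix A. □

### 3.2. Convergence of the Whole Sequence

A *rescaling* replaces each tuple of corresponding columns $(b,k,a,\sigma,u)$ by $(t^2b,\,t^{-4}k,\,ta,\,t^{-2}\sigma,\,t^{-2}u)$, with its own $t>0$. It preserves stationarity. We call a stationary point $Z_\star$, with $P_\star=A_\star\odot A_\star$, *regular* if:

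- (R1) every stationary point sufficiently close to $Z_\star$ is a rescaling of it;
- (R2) up to signs, $(A_\star,\Sigma_\star)$ is the only minimizer of $g(A,\Sigma)+\frac\rho2\|A\odot A-P_\star-U_\star\|^2$.

**Proposition 1** (Any penalty). *Let $\rho>0$, and suppose that (2) and (3) always return minimizers. If $\{K_l\}$ and $\{\Sigma_l\}$ are bounded and $\{Z_l\}$ has a regular accumulation point, then the iterates converge to it up to signs.*

*Proof.* See Appendix B. □

The next result has hypotheses on the input alone. For $M^2\times R$ matrices $P$, define
$$\varphi(P)=\min_K f(P,K),\qquad \psi(P)=\min_\Sigma\|[\mathcal R]_{(3)}-\Sigma P^\top\|^2,\qquad h=\varphi+\psi,$$
where $[\mathcal R]_{(3)}$ is the mode-3 unfolding. Thus $h(A\odot A)$ is the best value of (1) for a given $A$.

**Theorem 2** (Large penalty). *Suppose that $A_0$ has no zero column. Suppose also that there are $c>h(P_0)$ and $\nu>0$ such that $A\odot A$ has full column rank, with smallest singular value at least $\nu$, whenever $A$ has unit columns and $h(A\odot A)\le c$. Then there is $\rho_\star$, depending on the data and $A_0$, with the following property. For $\rho\ge\rho_\star$, all subproblems have minimizers, and for any choice of them the iterates converge, up to signs, to a stationary point of $\mathcal L$.*

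*Proof.* See Appendix C. □

The singular value condition keeps the components from merging. It holds automatically when $R=1$.

## 4. Counterexamples

Let $s_1,s_2,s_3$ be independent stationary sources whose marginals are centered exponential with variance $2/3$. Mix them as
$$x=\sum_{j=1}^3 m_js_j,\qquad m_j=\big(\cos\tfrac{j\pi}3,\ \sin\tfrac{j\pi}3\big)^\top .$$
Let $\mathcal R$ and $\mathcal C$ be the exact zero-lag statistics, so that $N_1=N_2=1$.

**Theorem 3.** *Let $\rho>0$, and let $a_0\in\mathbb R^2$ satisfy $0<\rho\|a_0\|^4\le1$. Consider either of the following inputs:*

*(a) the data above, with $M=2$, $R=1$ and $A_0=a_0$;*

*(b) the same data with two zero entries appended to $x$, with $M=4$, $R=3$ and $A_0=[(a_0^\top,0,0)^\top,\ \mu e_3,\ \mu e_4]$, where $\mu\ge\sqrt2$ and $\rho\mu^2>400$.*

*Then every subproblem (2), (3) has a minimizer, unique up to the column signs of $A$. For all $l\ge1$,*
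$$\|\Sigma_l\|\ge(5/3)^{l/2}\,\|a_0\|^{-2},$$
*and the first columns of $A_l$ and $A_{l+1}$ are nonzero and orthogonal.*

*Proof.* See Appendix D. □

Taking $\rho=2$ and $a_0=(1/2,0)^\top$ refutes the Claim. In (a), failure occurs on an open set of starting points. In (b), the data are noise-free, $R$ is the true number of sources, and (1) has a solution of value zero, although the mixing matrix has rank two.

The orthogonality shows that normalizing the output does not restore convergence. Part (a) also shows that the threshold in Theorem 2 must depend on $A_0$.

## 5. Conclusions

With a fixed penalty and exact subproblems, the convergence theorem of [1] fails as stated. Scale invariance nevertheless gives asymptotic stationarity in mid-iteration for every positive penalty, by an elementary argument. The whole sequence converges up to signs under the hypotheses of Proposition 1 or Theorem 2. We do not know whether (R1) can be removed from Proposition 1.

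## Appendix A. Proof of Theorem 1

The proof has two stages: (i) an exact identity for $W_l$, and (ii) an evaluation of the gradient at $Z_l$.

**Lemma 1** (Pythagorean identity). *For every column and every $l\ge0$,*
$$\|w_l\|^2=\|p_l\|^2+\|u_l\|^2=\|w_{l+1}\|^2+\|d_l\|^2 .$$

*Proof.* The function $f$ is constant along the curve $(tb,\,t^{-2}k)$, and $g$ is constant along $(\sqrt t\,a,\,t^{-1}\sigma)$. Differentiate the objectives of (2) and (3) along these curves at $t=1$. Only the penalties contribute, so stationarity and (4) give
$$\langle b_{l+1},\,b_{l+1}-p_l+u_l\rangle=0,\qquad\langle p_l,u_l\rangle=0.\tag{A.1}$$
The second relation also holds for $l=0$, since $U_0=0$. It gives the first equality of the lemma. Subtracting it from the first relation yields
$$\langle w_{l+1},d_l\rangle=\langle b_{l+1}+u_l,\ b_{l+1}-p_l\rangle=0 .$$
Since $w_l=w_{l+1}-d_l$, the second equality follows. □

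Lemma 1 gives $\|a_l\|^2=\|p_l\|\le\alpha^2$ and $\|u_l\|\le\alpha^2$. By (A.1), $\|b_{l+1}\|\le\|p_l-u_l\|=\|w_l\|\le\alpha^2$. Summing the identity over columns and iterations gives
$$\sum_{l\ge0}\|D_l\|^2\le\|P_0\|^2.\tag{A.2}$$

For stage (ii), let $J_l$ be the differential of $A\mapsto A\odot A$ at $A_l$. Its operator norm is at most $2\alpha$. At $Z_l$, the gradients of $\mathcal L$ in $B$ and $K$ vanish by (2). By (3) and (4), we have $\nabla_\Sigma g=0$ and $\nabla_Ag=\rho J_l^*U_l$ at $(A_l,\Sigma_l)$. The only remaining components are therefore
$$\nabla_U\mathcal L=\rho D_l,\qquad \nabla_A\mathcal L=\nabla_Ag-\rho J_l^*(U_l+D_l)=-\rho J_l^*D_l .$$
Together with (A.2), this proves (5). The last two assertions follow from the continuity of $\nabla\mathcal L$ and compactness. □

## Appendix B. Proof of Proposition 1

By Theorem 1, $\{Z_l\}$ is bounded and its accumulation points are stationary. Let $Z_\star$ be the regular one. By (R2), $P_\star$ has full column rank, since otherwise $\Sigma_\star$ would not be unique. Hence $P_\star\odot P_\star$ has full column rank too. Choose signs so that $\langle a_l,a_\star\rangle\ge0$ in each column.

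First, $Z_\star$ is isolated among the accumulation points. By Lemma 1, they all share the value of $\|p\|^2+\|u\|^2$ in each column. For a rescaling of $Z_\star$, this means
$$t^4\|p_\star\|^2+t^{-4}\|u_\star\|^2=\|p_\star\|^2+\|u_\star\|^2 .$$
This equation has at most two positive roots, so (R1) gives the isolation.

Second, suppose that $Z_{l_j}\to Z_\star$, and let $Z'$ be an accumulation point of $\{Z_{l_j+1}\}$. Since $D_l\to0$, we have $W_{l_j+1}\to P_\star+U_\star$. Passing to the limit in (3) and using (R2) gives $(A',\Sigma')=(A_\star,\Sigma_\star)$, and hence $U'=U_\star$. Stationarity gives $B'=P_\star$, and full rank gives $K'=K_\star$. Thus $Z_{l_j+1}\to Z_\star$.

Now take a closed ball about $Z_\star$ containing no other accumulation point. If the sequence left it infinitely often, the terms just before the exits would tend to $Z_\star$ while their successors would not. This contradicts the second step. So the sequence eventually stays in the ball and converges. □

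## Appendix C. Proof of Theorem 2

We (i) keep the iterates in a compact set by a descent inequality, and (ii) show that their path has finite length.

On the open set $\Omega$ of matrices of full column rank, $\varphi$ and $\psi$ are real-analytic. So are the least-squares solutions $K$ and $\Sigma$ that define them. Everywhere, $0\le\varphi\le\|\mathcal C\|^2$ and $0\le\psi\le\|\mathcal R\|^2$, and both functions are invariant under nonzero column scaling. Hence, by hypothesis,
$$\mathcal S=\{P=A\odot A:\ h(P)\le c,\ \ \tfrac12\|p_0\|\le\|p\|\le\|p_0\|\text{ in each column}\}$$
is a compact subset of $\Omega$.

Fix $\varepsilon>0$ such that the closed $\varepsilon$-neighborhood of $\mathcal S$ lies in $\Omega$. Let $L\ge1$ bound the first two derivatives of $\varphi$ there. Put $\tau^2=(2\|\mathcal C\|^2+2\|\mathcal R\|^2+L)/\rho$. Take $\rho$ so large that, in every column,
$$\rho\ge64L,\qquad 4\tau\le\varepsilon,\qquad h(P_0)+\frac{L^2}{32\rho}\le c,\qquad \frac{128c}{\rho}+\tau^2\le\frac34\|p_0\|^2 .$$

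**Stage (i).** We show by induction that $P_l\in\mathcal S$ and $\|U_l\|\le\tau$. This is clear for $l=0$. Assume it up to $l$.

Eliminate $K$ and $\Sigma$ from (2) and (3). Any $B$ that does no worse than $P_l-U_l$ in (2) lies within $\tau$ of that point. By compactness, a minimizer $B_{l+1}$ exists, and its optimality condition is
$$W_{l+1}=P_l-\rho^{-1}\nabla\varphi(B_{l+1}).\tag{C.1}$$
Likewise, any $A\odot A$ that does no worse than $P_l$ in (3) has squared distance at most $L^2/\rho^2+2\|\mathcal R\|^2/\rho\le\tau^2$ from $W_{l+1}$. So $P_{l+1}$ exists, $\|U_{l+1}\|\le\tau$, and $\|P_{l+1}-P_l\|\le2\tau$. The first argument then gives $B_{l+2}$, which satisfies (C.1) at index $l+1$. All these points lie in the ball of radius $4\tau$ about $P_l$, where the bound $L$ applies.

Write $\Delta_l=\|P_{l+1}-P_l\|$ and $\delta_l=\|D_l\|$. Comparing $P_{l+1}$ with $P_l$ in (3), and using (C.1), gives
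$$\psi(P_{l+1})+\langle\nabla\varphi(B_{l+1}),P_{l+1}-P_l\rangle+\tfrac\rho2\Delta_l^2\le\psi(P_l).$$
Add the Taylor bound for $\varphi$ at $P_l$, and use $\|\nabla\varphi(B_{l+1})-\nabla\varphi(P_l)\|\le L\delta_l$. The result is
$$h(P_{l+1})\le h(P_l)-(\tfrac\rho2-L)\Delta_l^2+\tfrac L2\delta_l^2 .$$
Subtracting consecutive instances of (C.1) gives $\delta_{l+1}\le\Delta_l+\frac L\rho(\delta_{l+1}+\Delta_l+\delta_l)$. Hence $\delta_{l+1}\le2\Delta_l+\delta_l/2$, and $\delta_{l+1}^2\le8\Delta_l^2+\delta_l^2/2$.

Define $H(A,D)=h(A\odot A)+\frac\rho{32}\|D\|^2$ and $H_l=H(A_l,D_l)$. The preceding bounds yield
$$H_l-H_{l+1}\ge\tfrac\rho{128}\,r_l^2,\qquad r_l^2=\Delta_l^2+\delta_l^2.\tag{C.2}$$
Since $\delta_0\le L/\rho$, we have $H_0\le c$. Thus $h(P_{l+1})\le c$ and $\sum_{j\le l}\delta_j^2\le128c/\rho$. Lemma 1 now gives
$$\|p_0\|^2\ge\|p_{l+1}\|^2\ge\|p_0\|^2-128c/\rho-\tau^2\ge\tfrac14\|p_0\|^2,$$
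which completes the induction.

**Stage (ii).** The optimality condition of (3), together with (C.1), gives
$$\nabla_AH(A_{l+1},D_{l+1})=J_{l+1}^*\big(\nabla\varphi(P_{l+1})-\nabla\varphi(B_{l+1})-\rho(P_{l+1}-P_l)\big).$$
Also $\nabla_DH=\rho D/16$. Hence $\|\nabla H(A_{l+1},D_{l+1})\|=O(r_l)$.

We use the Łojasiewicz inequality [10]: if $H$ is real-analytic near $\bar z$, there are $\theta\in(0,1)$ and $\Gamma>0$ such that $|H(z)-H(\bar z)|^\theta\le\Gamma\|\nabla H(z)\|$ near $\bar z$.

Let $H_\infty=\lim H_l$. The accumulation points of $(A_l,D_l)$ form a compact set on which $H=H_\infty$. Covering it by finitely many such neighborhoods gives $(H_l-H_\infty)^\theta=O(r_{l-1})$ for a single $\theta$.

Put $\xi_l=(H_l-H_\infty)^{1-\theta}$. Concavity and (C.2) give a constant $\Gamma'$ such that $r_l^2\le\Gamma'r_{l-1}(\xi_l-\xi_{l+1})$ for large $l$. This also holds if $H_l=H_\infty$, because then $r_l=0$. Therefore
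$$2r_l\le r_{l-1}+\Gamma'(\xi_l-\xi_{l+1}),$$
and $\sum r_l<\infty$. So $P_l$ and $W_l$ converge, and with them $U_l$, $B_l$ and, up to signs, $A_l$. The common limit of $P_l$ and $B_l$ lies in $\Omega$, so $K_l$ and $\Sigma_l$ converge too. The limit is stationary by Theorem 1. □

## Appendix D. Proof of Theorem 3

We (i) solve one iteration of case (a), (ii) follow the resulting orbit, and (iii) reduce case (b) to case (a).

Identify $\mathbb R^4$ with the $2\times2$ matrices. The covariance is $\frac23\sum_jm_jm_j^\top=I$. Each source has fourth cumulant $8/3$, so the quadricovariance matrix $C$ has the quadratic form
$$q(X)=\tfrac83\sum_j(m_j^\top Xm_j)^2=(\operatorname{tr}X)^2+2\big\|\tfrac12(X+X^\top)\big\|^2 .$$
Its eigenvalues are $4,2,2,0$, so $\|C\|^2=24$.

**Stage (i).** Put $\eta_l=\rho\|W_l\|^2$. Assume that:

- $\eta_l\le1$;
- $W_l$ is symmetric, with eigenvalues $\lambda>\lambda'\ge0$;
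- $P_l=\lambda nn^\top$, where $n$ is a unit eigenvector for $\lambda$.

All three hold for $l=0$. With $E_+=I/\sqrt2$ and $E_-=(2nn^\top-I)/\sqrt2$, there is $\beta_l\in(0,\pi/4]$ such that
$$W_l=\|W_l\|(\cos\beta_l\,E_++\sin\beta_l\,E_-),\qquad V:=P_l-U_l=\|W_l\|(\sin\beta_l\,E_++\cos\beta_l\,E_-).$$
In particular, $\beta_0=\pi/4$.

Consider (2) with $B=tX$, $\|X\|=1$ and $t\neq0$. The best $K$ is $q(X)/t^2$, and the objective becomes $24-q(X)^2+\frac\rho2\|tX-V\|^2$. We must therefore maximize
$$\Psi(X)=q(X)^2+\tfrac\rho2\langle X,V\rangle^2$$
and take $t=\langle X,V\rangle$, provided this is nonzero. The choice $B=0$ is then strictly worse.

Complete $E_+,E_-$ to an orthonormal basis by a symmetric and a skew-symmetric matrix. In these coordinates, $q(X)=2+2X_1^2-2X_4^2$. Replacing $X$ by $(|X_1|,\sqrt{1-X_1^2},0,0)$ does not decrease $q$. It strictly increases $\langle X,V\rangle^2$, unless $\pm X$ already has that form.

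So a maximizer is $\pm(\cos\gamma\,E_++\sin\gamma\,E_-)$ with $\gamma\in[0,\pi/2]$, and $\langle X,V\rangle\ne0$. On this circle,
$$\Psi(\gamma)=(3+\cos2\gamma)^2+\tfrac12\eta_l\sin^2(\beta_l+\gamma).$$
A maximizer $\gamma_l$ satisfies $\Psi(\gamma_l)\ge\Psi(0)\ge16$. Thus $(3+\cos2\gamma_l)^2\ge15.5$, which forces $\gamma_l<1/5$. On $[0,1/5]$,
$$\Psi''\le8\sin^22\gamma-8(3+\cos2\gamma)\cos2\gamma+1<0,$$
so $\gamma_l$ is unique. On the same interval, $30\gamma\le4(3+\cos2\gamma)\sin2\gamma\le32\gamma$. The equation $\Psi'(\gamma_l)=0$ therefore gives
$$30\gamma_l\le\tfrac12\eta_l\sin(2\beta_l+2\gamma_l)\le32\gamma_l .$$
Consequently,
$$0\le\gamma_l\le\eta_l/60,\qquad\gamma_0\ge\eta_0\cos(2\gamma_0)/64\ge\eta_0/65.\tag{D.1}$$

Now $W_{l+1}$ is the average of $W_l$ and $2B_{l+1}-V$, and the latter is the reflection of $V$ in the line spanned by $X$. Measure angles from $E_+$ toward $E_-$. These two vectors have equal length, and angles $\beta_l$ and $\beta_l+2\gamma_l-\pi/2$. Hence $W_{l+1}$ has angle
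$$\vartheta_l=\beta_l+\gamma_l-\pi/4,\qquad\text{and}\qquad\eta_{l+1}=\eta_l\cos^2(\pi/4-\gamma_l)\le\tfrac35\eta_l.\tag{D.2}$$

Suppose that $0<|\vartheta_l|<\pi/4$. Then $W_{l+1}$ is positive definite with distinct eigenvalues. In (3), the minimum over $\Sigma$ of $\|I-\Sigma aa^\top\|^2$ is $1$ for every $a\ne0$, attained at $\Sigma=\|a\|^{-2}$. For $a=0$ it is $2$. So $P_{l+1}$ is the best rank-one approximation of $W_{l+1}$, which is unique, and $\Sigma_{l+1}=1/\|P_{l+1}\|$.

The three assumptions thus hold at $l+1$, with $\beta_{l+1}=|\vartheta_l|$. If $\vartheta_l<0$, the new leading eigenvector is orthogonal to $n$.

**Stage (ii).** It remains to check that $0<|\vartheta_l|<\pi/4$ at every step. For $l\ge1$, put $\omega_l=\gamma_0-\sum_{j=1}^{l-1}(-1)^j\gamma_j$. As long as the construction runs, (D.1) and (D.2) give $\gamma_j\le(3/5)^j\eta_0/60$. Summing the geometric series,
$$0<\frac{\eta_0}{65}-\frac9{16}\cdot\frac{\eta_0}{60}\le\omega_l\le\frac1{24}.$$
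By induction from (D.2),
$$\vartheta_0=\omega_1,\qquad\vartheta_l=\omega_{l+1}-\pi/4\quad(l\text{ odd}),\qquad\vartheta_l=-\omega_{l+1}\quad(l\ge2\text{ even}).$$
So the construction never stops, and $\vartheta_l<0$ for $l\ge1$. Finally, $\Sigma_l\ge1/\|W_l\|\ge(5/3)^{l/2}\|a_0\|^{-2}$. This proves (a).

**Stage (iii).** We show by induction that in case (b) the first columns follow run (a), while the other columns of $A$, $B$ and $U$ stay fixed up to the signs in $A$. Under this induction hypothesis, both subproblems minimize a function of the form
$$F=\Big\|T-\sum_{r=1}^3k_rx_rx_r^\top\Big\|^2+\frac\rho2\sum_{r=1}^3\|\chi(x_r)-y_r\|^2 .$$
Here $y_2=\mu^2e_3\otimes e_3$ and $y_3=\mu^2e_4\otimes e_4$. The remaining notation is as follows, with $\mathbb R^2$ embedded in $\mathbb R^4$.

| Step | $\chi(x)$ | $S$ | $N$ | $t$ |
|---|---|---|---|---|
| (2) | $x$ | $\mathbb R^2\otimes\mathbb R^2$ | $[e_3\otimes e_3,\ e_4\otimes e_4]$ | $\mu^2$ |
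| (3) | $x\otimes x$ | $\mathbb R^2$ | $[e_3,\ e_4]$ | $\mu$ |

The matrix $T$ is supported on $S$, and $y_1\in\mathbb R^2\otimes\mathbb R^2$. Let $m$ be the minimum of the corresponding subproblem in (a). Testing the zero point shows $m\le25$.

Put $Y=[x_2,x_3]$. The value $F=m$ is attained by the solution from (a), with $Y=tN$ and $k_2=k_3=0$. We show that every point with $F\le m$ is of this form.

Let $\delta=\|Y-tN\|$. In step (3), first choose signs so that $\langle x_r,e_{r+1}\rangle\ge0$ for $r=2,3$. The last two penalty terms sum to at least $\rho\delta^2/2$. For step (3), this follows from $\mu^2\ge2$ and
$$\|x\otimes x-z\otimes z\|^2\ge\tfrac12\|x-z\|^2\|x+z\|^2 .$$
Thus $\delta^2\le50/\rho<\mu^2/4$. Since $t\ge\mu$, the smallest singular value of $N^\top Y$ is at least $\mu/2$.

Let $\Pi$ be the orthogonal projector onto $S$, and set
$$E=\Pi Y(N^\top Y)^{-1}N^\top,\qquad Q=\Pi-E .$$
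Then $Q$ maps into $S$, fixes $S$ and annihilates $Y$. Also $QQ^\top=\Pi+EE^\top$ and $\|E\|_2\le2\delta/\mu$, so $\|Q\|_2^2\le1+4\delta^2/\mu^2$.

Test the subproblem of (a) at $(Qx_1,k_1)$. Its two residuals are the images of the data residual and the first penalty residual of $F$ under $Q\otimes Q$ or $Q$. Therefore
$$m\le(1+4\delta^2/\mu^2)^2\,(F-\rho\delta^2/2),$$
and so
$$F\ge m+\delta^2\big(\rho/2-8m/\mu^2\big).$$
Since $\rho\mu^2>400\ge16m$, we obtain $\delta=0$ and $Q=\Pi$. If $x_1\notin S$, applying $\Pi$ would strictly lower the first penalty and give a value below $m$ in (a). So $x_1\in S$. The data term then splits off $t^4(k_2^2+k_3^2)$, which forces $k_2=k_3=0$. This completes the induction and proves (b). □
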